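# CYCLING OF PRIMAL-DUAL INTERIOR-POINT METHODS WITH THE FRACTION-TO-THE-BOUNDARY RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical primal-dual interior-point methods move a fixed fraction $\tau$ of the way to the boundary and do not enforce a neighborhood of the central path. We show that no choice of constants makes the basic method of this kind converge on all monotone linear complementarity problems. For every fixed centering parameter $\sigma\in(0,1)$ and every $\tau\in(0,1)$, there is a positive definite problem, and also a strictly convex quadratic program, on which the exact iterates from a suitable strictly feasible point are periodic. The dimension of the examples depends on $\sigma$ and $\tau$ and is very large. Conversely, if $\tau\le c(\sigma)/\sqrt{\log(4n)}$, the complementarity gap converges linearly to zero from every strictly feasible point of every monotone problem of dimension $n$.

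**Key words.** primal-dual interior-point methods, step length, linear complementarity, cycling

**AMS(MOS) subject classifications.** 90C33, 90C51, 90C20, 65K05

## 1. Introduction.

Given $q\in\mathbb R^n$ and a positive semidefinite, possibly nonsymmetric matrix $M$, the monotone linear complementarity problem (LCP) asks for a solution of

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

A point is *strictly feasible* if $y=Mx+q$ and $(x,y)>0$. At such a point, a primal-dual method computes a direction from

$$\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}\bar u\\\bar v\end{bmatrix}=\begin{bmatrix}0\\-XYe+\sigma\mu e\end{bmatrix}, \tag{2}$$

where $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e=(1,\dots,1)^T$, and $\mu=x^Ty/n$. The standard convergence proofs restrict the step length by a neighborhood of the central path or by a potential function [5, 6, 7, 16]. Implementations commonly just take a fixed fraction of the longest step that keeps the variables nonnegative [8, 10].

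Wright [14] showed that, near a well-conditioned solution, rounding errors in systems such as (2) do little harm. His analysis assumes that the iterates stay in a neighborhood of the central path and converge. He remarks that the more common fixed-fraction rule has no supporting theory [14, Section 2]. We ask whether such a theory exists for the problem class that he studied. For constants that are independent of the dimension, it does not.

- For every $\sigma,\tau\in(0,1)$, there is a problem (1) with positive definite $M$ and a strictly complementary solution on which the method has a periodic orbit of strictly feasible points (Theorem 4.6). The method also cycles on a strictly convex quadratic program (Corollary 4.7).
- If $\tau$ is at most a $\sigma$-dependent multiple of $1/\sqrt{\log(4n)}$, then $\mu$ converges to zero on every monotone problem of dimension $n$, from every strictly feasible point (Theorem 5.1).

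Thus the range of fractions that guarantees convergence shrinks to nothing as $n$ grows, but very slowly. Both results concern exact arithmetic, a fixed $\sigma$, and a common step length for $x$ and $y$. We do not claim that the cycles attract other orbits, or that they occur in small dimensions for practical parameter values.

The closest earlier results concern other methods. Primal affine scaling for linear programming converges for fractions up to $2/3$ (Tsuchiya and Muramatsu [12]) and can fail for the fraction $0.999$ (Mascarenhas [9]). In our setting there is no safe constant. Muramatsu and Vanderbei [11] found failures of primal-dual affine scaling in semidefinite programming, Wächter and Biegler [13] found failures with nonconvex constraints and infeasible iterates, and Cartis [2] found failures caused by a corrector direction. Our examples are convex, and they use feasible iterates and plain Newton directions with positive centering. The lower bounds in [1, 4] concern slow convergence rather than failure; we borrow from Deza, Nematollahi, and Terlaky [4] the device of repeating coordinates to give them weights. The convergence of Mehrotra's method, which we do not treat, is described as unproved in [15].

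A step of length $\alpha$ changes the gap to

$$\mu^+=(1-\alpha(1-\sigma))\mu+\alpha^2\bar u^T\bar v/n. \tag{3}$$

The last term vanishes for linear programs, which therefore cannot cycle from feasible points. In general it is nonnegative. Suppose that a fraction $m$ of the coordinates have products $x_iy_i$ of order $m\mu$. One long step can then add a constant multiple of $\mu$ to the gap. The constant is small, so we prepare many such groups, of very different sizes, and release them in the same step. A fixed point argument closes the orbit.

Section 2 states the algorithm and some one-step estimates. Section 3 constructs the problems, Section 4 produces the cycle, and Section 5 treats small fractions.

Throughout, a superscript $+$ marks the next iterate, and $z_+=\max(z,0)$. We write $c$ and $C$ for positive constants that depend only on $\sigma$ and $\tau$ and may change from line to line. We set

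$$\delta=1-\tau,\qquad \gamma=\frac{\log(1+\tau)}{\log(1/\delta)}\in(0,1),\qquad \chi=\frac{1+\gamma}{2}.$$

## 2. The Algorithm and Basic Results.

**Algorithm FB**

**given** $\sigma,\tau\in(0,1)$, $\bar\alpha\in[\tau,1]$, and a strictly feasible $(x^0,y^0)$

**for** $k=0,1,2,\dots$

  solve (2) at $(x^k,y^k)$;

  set $\alpha_k=\min\big(\bar\alpha,\ \tau\sup\{\alpha:(x^k,y^k)+\alpha(\bar u,\bar v)\ge0\}\big)$;

  set $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\bar u,\bar v)$;

**end (for)**

The cap $\bar\alpha=\tau$ gives the rule described in [14], and $\bar\alpha=1$ gives the other usual version. Each iterate depends continuously on the previous one. From now on, $(u,v)=\alpha(\bar u,\bar v)$ denotes the actual step, and $t=\alpha\sigma\mu$.

It is convenient to work with *weighted problems*. Their coordinates, called *elements*, carry weights $m_i>0$ and shares $\pi_i\ge0$ with $\sum_i\pi_im_i=1$. The constraints are $y=\bar Mx+\bar q$, with $\bar M$ unit lower triangular, and the gap is $\mu=\sum_i\pi_ix_iy_i$. Dropping the element index, we write

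$$w=xy,\qquad s=x+y,\qquad d=x-y,\qquad \Delta=u-v,\qquad h=tm-\alpha w.$$

The step satisfies $v=\bar Mu$ and, for each element,

$$yu+xv=h,\qquad u\ge-\tau x,\qquad v\ge-\tau y, \tag{4}$$

with $\alpha$ chosen as in Algorithm FB. The coordinates of the original problem satisfy (4) with $m=1$.

LEMMA 2.1. *The relations (4) imply the following.*

*(a) $u=(h+x\Delta)/s$ and $v=(h-y\Delta)/s$. Hence $\max(-u/x,-v/y)\le\alpha+|\Delta|/s$.*

*(b) $w^+\ge\max(\delta^2w,\delta tm)$, and*

$$\frac{w^+}{w}=\Big(1+\frac h{2w}\Big)^2-\Big(\frac\Delta s-\frac{hd}{2ws}\Big)^2, \tag{5}$$

$$\sqrt{w^+}\le(1-\alpha/2)\sqrt w+\frac{tm}{2\sqrt w}. \tag{6}$$

*(c) If $h\ge0$, then $w^+\ge w+\delta h-\tau w\min(\tau,|\Delta|/s)$.*

*(d) If $\Delta\le0$, then $(x^+)^\gamma y^+\ge(1-\alpha)x^\gamma y$. If $\Delta\ge0$, the same holds with $x$ and $y$ interchanged.*

*Proof.* Part (a) follows by solving two linear equations. The ratios $x^+/x$ and $y^+/y$ are at least $\delta$ and have sum $2-\alpha+tm/w$. This gives the lower bounds in (b). Writing their product in terms of their sum and difference gives (5), and hence (6).

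For (c), use $w^+=w+h+uv$. If $uv<0$, we may assume $u=-rx$ with $0<r\le\min(\tau,|\Delta|/s)$. Then $-uv=rh+r^2w$.

For (d), let $\Delta\le0$. If $u\ge0$, it suffices that $v\ge-\alpha y$, which follows from (a). If $u=-rx$ with $0<r\le\tau$, then $y^+/y\ge1+r-\alpha\ge(1+r)(1-\alpha)$. Moreover $(1+r)(1-r)^\gamma\ge1$, because its logarithm is concave and vanishes at $r=0$ and $r=\tau$. ∎

A variable *blocks* a step if the step multiplies it by exactly $\delta$. If $\alpha<\tau$, some variable blocks. Hence every step satisfies

$$\tau\le\alpha+\max_i|\Delta_i|/s_i. \tag{7}$$

LEMMA 2.2. *Consider consecutive steps from iterates with $\mu\ge1/16$, and an element whose initial product is $w^0$.*

*(a) If $|\Delta|\le\Gamma ts$ in each step, then $w\ge\min\{w^0,\ cm/(1+\Gamma)\}$ throughout.*

*(b) If $|\Delta|\le\Gamma t$ in each step, then $w\ge\min\{w^0,\ cm,\ cm^2/\Gamma^2\}$ throughout.*

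*Proof.* If $w\le\sigma m/32$, then $h\ge tm/2$. If also $w|\Delta|/s\le\delta tm/2$, Lemma 2.1(c) gives $w^+\ge w$. In all cases $w^+\ge\delta^2w$. For (b), use $w/s\le\sqrt w/2$. ∎

LEMMA 2.3. *Suppose that all $\pi_im_i$ are positive rationals and that $\sum_i\pi_iu_i(\bar Mu)_i>0$ for $u\ne0$. Then there is a problem (1), with positive definite $M$, on which Algorithm FB reproduces every orbit of the weighted problem, with the same gaps. Each element appears as a block of identical copies of $(x_i,y_i)/\sqrt{m_i}$. The solutions correspond in the same way.*

*Proof.* Choose $n$ so that all $n\pi_im_i$ are integers, and give block $i$ that many coordinates. For $x\in\mathbb R^n$, let $\tilde x$ replace each entry by its block mean, and let $\bar x_i$ be $\sqrt{m_i}$ times the mean of block $i$. On block $i$ define

$$Mx+q=(\bar M\bar x+\bar q)_i/\sqrt{m_i}+x-\tilde x .$$

Then $x^TMx=n\sum_i\pi_i\bar x_i(\bar M\bar x)_i+\|x-\tilde x\|_2^2$, so $M$ is positive definite. Copies of the weighted direction solve (2), and copies of the weighted solution solve (1). Both systems have unique solutions. ∎

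## 3. Construction of the Problems.

The construction has parameters

$$K,\quad\rho,\quad\kappa,\quad\ell_0,\quad\Lambda,\quad L,\quad r_0,\quad\epsilon,$$

which are rational and are chosen in this order. The first three are fixed in the proof of Lemma 4.4, with $3/4\le\rho<1$. Then $\ell_0$ is taken sufficiently small, $\Lambda$ and the integers $L$ and $r_0$ sufficiently large, and $\epsilon$ sufficiently small, each in terms of its predecessors. Two further parameters, $\theta\in(0,\epsilon]$ and $\pi_N\in[0,1]$, remain free.

Constants $c,C$ do not depend on these parameters. Constants $c_0,C_0$ may also depend on $K,\rho,\kappa,\ell_0$. The symbols $O$, $o$, and $\Omega$ (a lower bound) refer to $\epsilon\to0$ with the earlier parameters fixed. They are uniform in $\theta$, $\pi_N$, the starting point, and the iteration index.

Choose an integer $H$ with $\rho^H\le1/L$, and set

$$r_i=r_0+iH,\qquad J=r_L,\qquad N=2J+5,\qquad \ell_r=\rho^r\ell_0,\qquad \ell_*=\ell_J,\qquad a=\delta\ell_*/10.$$

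Define *breakpoints* $1=b_1<\dots<b_N$ through the intervals $I_j=[b_{j-1},b_j]$, as follows. The interval $I_2$ has length $\ell_*$, and $I_N$ has length $\ell_0$. For $r=0,\dots,J$, put $j(r)=N-1-2r$, and give both $I_{j(r)}$ and $I_{j(r)-1}$ length $\ell_r$. Their union is *tooth* $r$. The teeth thus become shorter toward $b_1$. We also put $b_0=0$.

For $i=1,\dots,L$, define *slopes*

$$\lambda_{ir}=\begin{cases}1/(2\sqrt L),&r\le r_{i-1},\\ 1/2,&r_{i-1}<r\le r_i,\\ 0,&r>r_i.\end{cases}$$

The weighted problem has three kinds of elements. For each, we specify $d=x-y$ as an affine function of earlier elements.

- The *clock* has index $0$, share $1$, and $d_0=0$. We write $p=x_0=y_0$. Its weight $m_0$ is determined by $\sum\pi m=1$.
- *Switch* $j$, for $j=1,\dots,N$, has $d_j=x_{j-1}-(b_j-b_{j-1})$. For $j<N$, it has weight $\epsilon$ and share $1$. Switch $N$ has weight $\theta$ and share $\pi_N$.
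- *Cell* $(i,\xi)$, for $1\le i\le L$ and $\xi\in\{\pm1\}^{J+1}$, has weight $\kappa\ell_{r_i}$, share $2^{-J-1}$, and
$$d=\sum_{r=0}^J\xi_r\lambda_{ir}\,(y_{j(r)}-y_{j(r)-1}).$$

The cells have total share $L$. A cell of group $i$ satisfies

$$m\le4\kappa\lambda_{ir}^2\ell_r\qquad(r\le r_i). \tag{8}$$

The choice of $r_0$ and $\epsilon$ makes $1-m_0$ as small as we wish; in particular, $m_0\ge1/2$. By triangularity, each positive vector of products $w$ determines exactly one strictly feasible point, and it does so continuously.

LEMMA 3.1. *If $v=\bar Mu$, then $\sum\pi uv\ge0$. If $\pi_N>0$, equality holds only for $u=0$.*

*Proof.* Since $v_j=u_j-u_{j-1}$ for switches,

$$\sum_{j=1}^{N-1}u_jv_j=\tfrac12u_{N-1}^2-\tfrac12u_0^2+\tfrac12\sum_{j=1}^{N-1}v_j^2 .$$

For switch $N$ and the cells, use $4uv=(u+v)^2-\Delta^2$. We have $\Delta_N=u_{N-1}$. Averaging over $\xi$ and using $\sum_i\lambda_{ir}^2\le1/2$, we obtain $\sum_{\rm cells}\pi\Delta^2\le\sum_{j=1}^{N-1}v_j^2$. The clock contributes $u_0^2$. Therefore

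$$\sum\pi uv\ge\tfrac12u_0^2+\tfrac14\sum_{j=1}^{N-1}v_j^2+\tfrac14\sum_{N,\ \rm cells}\pi(u+v)^2 .$$

If $\pi_N>0$ and the right side vanishes, the components of $u$ vanish one after another. ∎

In particular, $\mu^+\ge(1-\alpha)\mu$. The clock satisfies $p^+=(1-\alpha/2)p+tm_0/(2p)$, and $\mu\ge p^2$. Hence

$$p^+\ge p/2,\qquad t/p\le4p^+,\qquad \alpha\le t/(\sigma p^2),\qquad |u_0|\le Ct/p .$$

For any other element, put $R=\sqrt w/p$ and $\bar R=\sqrt{m/m_0}$. Then (6) becomes

$$R^+\le(1-\omega)R+\omega\bar R^2/R,\qquad \omega=\frac{tm_0}{2pp^+}\in(0,1). \tag{9}$$

So $R$ strictly decreases whenever $R>\bar R$.

We call an iterate *regular* if $p\ge1/4$ and every switch satisfies

$$R_j^2\le m_j^{\gamma/3}, \tag{10a}$$

$$s_j\ge m_j^{1-\gamma/2}\,p. \tag{10b}$$

LEMMA 3.2. *(a) If $p\ge1/8$ and (10a) holds, then*

$$x_j=(p-b_j)_++o(p),\qquad y_j=\min\{(b_j-p)_+,\ b_j-b_{j-1}\}+o(p).$$

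*In particular, (10b) holds if $|p-b_j|\ge a$.*

*(b) The successor of a regular iterate satisfies (10a) strictly.*

*(c) At a regular iterate, every switch has $|\Delta_j|\le Ct/p$. Moreover, $\Delta_j=u_0+o(t/p)$ if $p\ge b_{j-1}+a$, and $\Delta_j=o(t/p)$ if $p\le b_{j-1}-a$.*

*(d) At a regular iterate, every cell has $|\Delta|\le\lambda|u_0|+o(t/p)$. Here $\lambda$ is its largest slope on the teeth at distance less than $a$ from $p$, or zero if there are none. Equality holds if $p$ is at distance at least $a$ from all breakpoints.*

*Proof.* Part (a) follows by induction on $j$, because $x_j=(d_j)_++\min(x_j,y_j)$ and $\min(x_j,y_j)\le\sqrt{w_j}=o(p)$.

For (b), inequality (9) handles every switch with $R>\bar R$. For the others, use $x^+y+xy^+=(2-\alpha)w+tm$ to get

$$\min(x^+,y^+)\le(2w+tm)/s\le\sqrt w+tm/s\le Cm^{\gamma/2}p^+. \tag{11}$$

Thus all switches have $\min(x^+,y^+)=o(p^+)$, and so $\max(x^+,y^+)=O(p^+)$ as in (a). The switches to which (11) applies therefore have $(R^+)^2=O(m^{\gamma/2})$.

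For (c) and (d), regularity gives $h_j/s_j=o(t/p)$. By Lemma 2.1(a),

$$u_j=\frac{x_j}{s_j}u_{j-1}+o(t/p),\qquad v_j=-\varphi_ju_0+o(t/p),\qquad \varphi_j=\frac{y_j}{s_j}\prod_{1\le i<j}\frac{x_i}{s_i}.$$

The $\varphi_j$ are nonnegative and sum to at most $1$. By (a), $x_j/s_j$ is $1-o(1)$ when $p\ge b_j+a$, and is $o(1)$ when $p\le b_j-a$. Both claims follow. ∎

Thus the difference $d$ of a cell traces, up to $o(1)$, a triangle of height $\lambda_{ir}\ell_r$ as $p$ crosses tooth $r$. Outside the teeth, $d=o(p)$.

A *passage* is a sequence of consecutive iterates with these properties:

- They have $1/4\le p\le2$, and the step lengths joining them sum to at most $1/2$.
- The steps taken from them have $u_0$ of one sign, with $|u_0|\ge ct$.
- At the first iterate, (10a) holds, all switches have $w_j=\Omega(m_j)$, and $p$ is at distance at least $a$ from all breakpoints.

LEMMA 3.3. *All iterates of a passage are regular. In a descending passage, $x_j^\gamma y_j=\Omega(m_j)$ whenever $|p-b_j|<a$.*

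*Proof.* We use induction along the passage. By Lemma 3.2, we need only check (10b) when $|p-b_j|<a$. Suppose that the passage descends.

Before $p$ comes this close to $b_j$, we have $s_j\ge x_j\ge a/2$ and $|\Delta_j|\le Ct$. So $w_j=\Omega(m_j)$ by Lemma 2.2(a). At the first close iterate, $x_j\le3$, and hence $x_j^\gamma y_j=\Omega(m_j)$. At all close iterates, $\Delta_j=u_0+o(t)<0$, so Lemma 2.1(d) preserves this bound up to a factor of $2$. Consequently $s_j=\Omega(m_j^{1/(1+\gamma)})$. This implies (10b), since $1/(1+\gamma)<1-\gamma/2$.

For an ascending passage, interchange $x_j$ and $y_j$. ∎

We need more precise information near $b_1$. Put $(f,g)=(x_1,y_1)$ in a descending passage and $(f,g)=(y_1,x_1)$ in an ascending one. Let $c_1>0$ be a sufficiently small constant depending on $\sigma,\tau$. A *run* consists of consecutive steps, beginning at the first iterate with $f\le c_1\ell_*/2$. Each of its steps is taken from an iterate of the passage that satisfies

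$$s_1\le c_1\ell_*,\qquad f|u_0|\ge\delta^{-1/8}t\epsilon. \tag{12}$$

LEMMA 3.4. *Suppose that a passage starts with $f>c_1\ell_*/2$ and that its cells have $w=\Omega(1)$. Then every step of a run has $t\le Cs_1$ and $f^+=\delta f$. If $\hat w$ is the value of $w_1$ at the start of the run, then all its iterates, including the last, satisfy*

$$f^\gamma g\le C(\hat w/\ell_*+\epsilon). \tag{13}$$

*Proof.* By Lemma 2.1(a) and (12), $f^+-f\le-ctf/s_1$. Hence $t\le Cs_1$ and $\alpha\le Cs_1<\tau$, so some variable blocks. The other switches have $s_j\ge\ell_*/2$ and $|\Delta_j|\le Ct$. The cells have $|\Delta|/s=o(1)$. For small $c_1$, none of these elements blocks, nor does the clock. The relative decrease of $g$ is at most $\alpha$. So $f$ blocks, and (4) gives

$$g^+=(1+\tau-\alpha)g+t\epsilon/f\le(1+\tau)(1+C\epsilon/f)\,g+C\epsilon .$$

Since $f\ge c\epsilon$ and $f$ decreases geometrically, the product of the factors $1+C\epsilon/f$ is at most $C$. Also $\delta^\gamma(1+\tau)=1$. At the start of the run, $\delta c_1\ell_*/2\le f\le1$, and so $g\le C\hat w/\ell_*$. These facts give (13). ∎

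## 4. Existence of a Cycle.

Put $c_*=\delta\sigma\tau(1-\sigma)/10$. Let $\mathcal B$ be the set of strictly feasible points with

$$1/4\le p\le1-c_*, \tag{14a}$$

$$c_*m\le w\le2^{J+3}\ \text{ for every cell},\qquad \sum_{\rm cells}\pi w\ge\Lambda, \tag{14b}$$

$$c_*m_j\le R_j^2\le m_j^{\gamma/3}\qquad(2\le j\le N), \tag{14c}$$

$$\epsilon^\chi\le R_1^2\le\epsilon^\gamma\log(1/\epsilon). \tag{14d}$$

We follow the orbit of an arbitrary point of $\mathcal B$. Call an iterate *high* if $p\ge b_N+\ell_0$, and put $E=\sqrt{\mu-p^2}$.

LEMMA 4.1. *The orbit begins with an ascending passage, in which $\mu\ge\Lambda/2$. A finite, nonempty sequence of high iterates follows. All these iterates are regular. So is the next one, called the* entry point, *and it satisfies*

$$b_N+\delta\ell_0/2\le p<b_N+\ell_0,\qquad E\le\ell_0,\qquad w\ge c_0m\ \text{ for every element}. \tag{15}$$

*Proof.* Suppose that $\sigma m_0\mu\ge2p^2$. Then $u_0\ge tm_0/(4p)$ and $(p^+)^2\ge p^2+\alpha\sigma m_0\mu/2$. Hence $p^2+\sigma m_0\mu/2$ does not decrease. It follows that from any iterate with $\mu\ge\Lambda$, the clock increases until this condition fails, and that at that time

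$$p\ge P:=\sqrt{\sigma\Lambda/8}.$$

*The ascent.* Before the first high iterate, we therefore have $\mu\ge\Lambda/2$ and $u_0\ge t/16$. The steps joining these iterates have $\sum t\le C$ and $\sum\alpha\le C/\Lambda$, so they form a passage. The cells have $|\Delta|\le Ct$, and so $w=\Omega(1)$ by Lemma 2.2(b). By (6) they also have $w=O(1)$, and hence $\mu=O(1)$.

By (7) and (10b), $t$ has a positive lower bound for fixed $\epsilon,\theta$. So a high iterate is reached. There $p=O(1)$, and every cell has

$$Z:=\max(R/\bar R,\ \bar R/R)=O(1).$$

*The high iterates.* These are regular by Lemma 3.2. Suppose that the cells have $Z=O(1)$ at a high iterate. Then $t=O(p^2)$, and each cell has $s=\Omega(p)$, $d=o(p)$, and $\Delta=o(t/p)$. Each switch has $s\ge c_0p$. So (7) gives $t\ge c_0p^2$. Consequently

$$\omega\ge c_0,\qquad 1-\omega=\Omega(1),\qquad w^+\ge c_0m\ \text{ for every element}.$$

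By (5), the cells satisfy (9) with equality up to $o(1)$.

For $z\in[1/Z,Z]$ and $\omega_*=\min(\omega,1-\omega)$, we have

$$1/Z+\omega_*(1-1/Z)\le(1-\omega)z+\omega/z\le Z-\omega_*(Z-1).$$

Hence $Z$ decreases by $\Omega(1)$ if $Z\ge3/2$, and otherwise $Z^+\le2$. The bound on $Z$ therefore persists, and if the iterates stay high, all cells eventually have $Z\le2$. Since $1-m_0$ is small, we then have $\sigma m_0\mu\le(1+\sigma)p^2/2$ and $u_0\le-c_0p$. So the sequence of high iterates is finite.

*The entry point.* The lower bound on $p$ follows from $x_N^+\ge\delta x_N$ and Lemma 3.2(a). It remains to bound $E$.

By the first paragraph, some high iterate has $p\ge P$. Consider the last one. All later high iterates have $\mu<\Lambda$, again by the first paragraph. The first of them has $p\ge P/2$, and so $E/p\le C$. For all of them, $w\ge c_0m$ and $p<P$. Thus (9) and the triangle inequality give

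$$E^+/p^+\le(1-\omega)E/p+\omega\,C_0P\sqrt{1-m_0}.$$

At least $\log_2P-3$ such steps precede the entry point, since $p^+\ge p/2$. At the entry point, therefore,

$$E/p\le C(1-c_0)^{\log_2P-3}+C_0P\sqrt{1-m_0}.$$

This is at most $\ell_0/2$ by the choice of $\Lambda$, and then of $r_0$ and $\epsilon$. ∎

LEMMA 4.2. *At the entry point, $R_1^2\le C\ell_*^2\epsilon^\chi$. Every step from a regular iterate with $s_1=\Omega(p)$ preserves this bound.*

*Proof.* We first show that $w_1\le\ell_*^2\epsilon^\chi$ somewhere in the ascending passage. Suppose not. Then $R_1$ decreases throughout the passage, by (9), and $y_1/\epsilon\to\infty$ uniformly as $\epsilon\to0$.

Since $y_1$ falls to $o(1)$ by factors of at least $\delta$, the passage contains a run. The second condition in (12) always holds, so the run continues until $s_1>c_1\ell_*$. At that point $x_1=\Omega(1)$. Now (13) and (14d) give $y_1=O(\epsilon\log^{1/\gamma}(1/\epsilon))$. Hence $w_1=o(\epsilon^\chi)$, a contradiction.

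Next we show that the bound persists. The ratio $R_1$ can increase only if $R_1\le\bar R_1$, so assume this. If $s_1=\Omega(p)$, the first inequality in (11) gives $(R_1^+)^2=O(\epsilon)$.

Before the entry point, the only other case is an ascending step with $|p-1|\le\ell_*/2$. Then $y_2^+\ge\delta\ell_*/3$, so $p^+<b_2$. Thus $t\le C\ell_*$ and $x_1^+\le2\ell_*$. If $v_1\le0$, then

$$w_1^+\le x_1^+y_1\le2w_1+t\epsilon=O(\epsilon).$$

If $v_1>0$, Lemma 2.1(a) gives $y_1\le C\epsilon$. Lemma 2.1(d), applied from the start of the orbit, and (14d) give $x_1y_1^\gamma\ge c\epsilon^\chi$. As $\chi-\gamma=1-\chi$, we obtain $x_1\ge c\epsilon^{1-\chi}$. Therefore

$$y_1^+\le y_1+t\epsilon/x_1\le C\ell_*\epsilon^\chi,\qquad w_1^+\le C\ell_*^2\epsilon^\chi .\qquad∎$$

Put $V=(1-\sigma)/(2\sigma)$ and $\zeta=Vx_1/\epsilon$. For a cell during the descent from the entry point, let $\hat\lambda=1/(2\sqrt L)$ until $p$ comes within $a$ of a tooth on which the cell has slope $1/2$. From then on, let $\hat\lambda=1/2$.

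LEMMA 4.3. *The entry point begins a descending passage. This passage contains a run that continues to the first index $k_1$ with $\zeta<\delta^{-1/4}$. From the entry point through $k_1$, we have*

$$|p-1|\le\sqrt{\ell_0},\qquad E\le\sqrt{\ell_0},\qquad \delta^{1/8}V\le-u_0/t\le\delta^{-1/8}V, \tag{16}$$

*and every cell satisfies*

$$w=\Omega(1),\qquad m/\sqrt w\le C\hat\lambda,\qquad \sqrt{w^+}\le\sqrt w+C\hat\lambda t. \tag{17}$$

*At iterate $k_1$,*

$$s_1\le C\ell_*\epsilon^{1-\chi},\qquad y_1=\Omega(\epsilon^{1-\gamma}). \tag{18}$$

*Proof.* We argue by induction along the orbit. We have

$$-u_0/t=\frac{p^2/(\sigma\mu)-m_0}{2p}.$$

So for small $\ell_0$, the first two bounds in (16) imply the third. While they hold, the iterates form a descending passage. Lemma 2.2(b), Lemma 3.2(d), and (15) give $w\ge cm^2/\hat\lambda^2$ for each cell; the other terms in the minimum are larger because $r_0$ is large. With (6), this proves (17).

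By (17), a step increases $(\sum_{\rm cells}\pi w)^{1/2}$ by at most $Ct$ until $p$ comes within $a$ of tooth $r_0+1$. Afterward it increases this quantity by at most $C\sqrt L\,t$. The switches contribute $o(1)$ to $E$. Hence

$$E\le C(\ell_0+\sqrt L\,\ell_{r_0})/(1-\rho)\le\sqrt{\ell_0}.$$

Before the run, $x_1^+\ge\delta c_1\ell_*/2$, so $p$ stays above $1$. The run is reached, because (7) bounds $t$ below. By Lemma 4.2 and (13), its iterates satisfy $x_1^\gamma y_1\le C\ell_*\epsilon^\chi$. Through index $k_1$ we have $x_1\ge c\epsilon$, and therefore

$$y_1\le C\ell_*\epsilon^{1-\chi}=o(1).$$

This keeps $p\ge1-o(1)$. Together with (16), it also shows that (12) holds whenever $\zeta\ge\delta^{-1/4}$. The induction is complete.

At $k_1$ we have $x_1\le C\epsilon$. So (18) follows from the last display and Lemma 3.3. ∎

The next lemma shows that the teeth make most of the cells' products very small.

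LEMMA 4.4. *For suitable $K,\rho,\kappa$, depending only on $\sigma,\tau$, cells of total share at least $L/2$ satisfy $\sqrt w\le C_0m$ at iterate $k_1$.*

*Proof.* By (15), cells of total share at least $L/2$ have $w\le2\ell_0^2/L$ at the entry point. Fix one of them, in group $i$, and put $A_r=\lambda_{ir}\ell_r$.

Let *checkpoint* $r$ be the first iterate of the descent below the midpoint of $I_j$, where $j=j(r)$. Since $x_{j-1}$ falls by a factor of at least $\delta$ per step, the checkpoint has $p-b_{j-1}\ge\delta\ell_r/3$.

At this iterate, Lemma 3.2 shows that every element has $|\Delta|/s\le Ct/\ell_r$. Indeed, switches with index at most $j$ have $s\ge c\ell_r$. A cell with slope $\lambda>0$ on this tooth has $s\ge|d|\ge\lambda\ell_r/3$ and $|\Delta|\le C\lambda t$. All other switches and cells have $\Delta=o(t)$ and $s=\Omega(1)$. Hence (7) gives $t\ge c\ell_r$. For $r\le r_i$, our cell therefore has

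$$|\Delta|\ge cA_r,\qquad |d|\le A_r\qquad\text{at checkpoint }r. \tag{19}$$

We claim that $\sqrt w\le KA_r$ at checkpoint $r$, for $r=0,\dots,r_i$. For $r=0$, this follows from (17) when $K$ is large. Let $r<r_i$. Between checkpoints $r$ and $r+1$, we have $\sum t\le C\ell_r$ and $\hat\lambda\le\lambda_{i,r+1}$. So $\sqrt w$ can rise there by at most $CA_{r+1}$. We fix $K\ge1$ large compared with this constant and consider three cases.

If the slope increases, then $A_{r+1}\ge2A_r$ for $L\ge16$, and the claim follows.

Suppose that the slope is unchanged and that $\sqrt w\le KA_r/2$ somewhere between the two checkpoints. Then $\sqrt w\le\frac34KA_r\le KA_{r+1}$ at checkpoint $r+1$.

Otherwise the slope is unchanged and $\sqrt w>KA_r/2$ throughout. By (8), the steps between the checkpoints satisfy

$$\sum|h|/w\le\sum(\alpha+tm/w)\le C(\ell_0+\kappa).$$

At checkpoint $r$, we have $s\le3KA_r$, so $|\Delta|/s\ge c/K$ by (19). Apply (5) to this step and (6) to the remaining ones. If $\kappa$ and $\ell_0$ are small enough in terms of $K$, then $w$ is multiplied in total by at most $1-c/K^2$. Choose a rational $\rho\in[3/4,1)$ with $\rho^2\ge1-c/K^2$. This proves the claim.

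After checkpoint $r_i$, the remaining steps before $k_1$ have $\sum t\le C_0\ell_{r_i}$. By (17), at $k_1$ we have $\sqrt w\le C_0\ell_{r_i}\le C_0m$. ∎

Whether the step from iterate $k_1$ is long depends on the exact value of $\zeta$ there. To control it, define

$$\Phi=k+\frac{\log\zeta_k}{\log(1/\delta)},$$

where $k\le k_1$ is any index of the descending run, counted from the start of the orbit. By Lemma 3.4, $\Phi$ does not depend on the choice of $k$. Also $-3/4\le\Phi-k_1<1/4$.

The number $\Phi$ depends continuously on the starting point, $\theta$, and $\pi_N$. To see this, consider the first index with $\mu<2$ and $x_1<\sqrt\epsilon$. Before the descending run, either $\mu\ge\Lambda/2$ or $x_1=\Omega(1)$. So this index lies in the run, well before $k_1$. A small perturbation changes it by at most one, and $\Phi$ may be evaluated at either index.

LEMMA 4.5. *If $\Phi=k_*-1/2$ for an integer $k_*$, then iterate $k_*+1$ satisfies all the inequalities (14) strictly.*

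*Proof.* We have $k_1=k_*$, and $\zeta=\delta^{1/2}$ at this iterate. By Lemma 2.1(a) and (16),

$$u_1=\frac{t\epsilon-\alpha w_1-x_1|u_0|}{s_1}\ge\frac{t\epsilon\,(1-\delta^{3/8}-o(1))}{s_1}>0,\qquad v_1=u_1+|u_0|>0 .$$

So switch 1 does not block. Moreover, $\Delta_2=u_1\le t\epsilon/s_1=o(1)$. By Lemma 3.2, all other switches and all cells have $\Delta=o(1)$ and $s=\Omega(1)$. Hence (7) gives $\alpha\ge\tau/2$.

Now (16) gives $-u_0>2c_*$, and $p=1+o(1)$. This proves (14a) strictly. The lower bounds involving $c_*$ in (14b) and (14c) follow from $w^+\ge\delta tm$. The upper bounds in (14c) follow from Lemma 3.2(b).

The cells have $d=o(1)$ and $\Delta=o(1)$, so (5) gives

$$\sqrt{w^+}=(1-\alpha/2)\sqrt w+\frac{tm}{2\sqrt w}+o(1).$$

By (16) and (17), $\sqrt{w^+}\le2^{(J+1)/2}+C$, so $w^+<2^{J+3}$. The cells of Lemma 4.4 have $w^+\ge c_0$. Hence $\sum_{\rm cells}\pi w^+\ge c_0L>\Lambda$, by the choice of $L$.

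Finally, $c\le y_1^+\le1$. By (18),

$$c\,\epsilon^\chi/\ell_*\le c\,\epsilon/s_1\le x_1^+\le x_1+t\epsilon/y_1=O(\epsilon^\gamma).$$

Since $\ell_*$ is small, (14d) holds strictly. ∎

THEOREM 4.6. *For every $\sigma,\tau\in(0,1)$ and $\bar\alpha\in[\tau,1]$, there is a problem (1) with the following properties.*

*(i) $M$ is positive definite, and the unique solution satisfies $x^*+y^*>0$.*

*(ii) Algorithm FB has a periodic orbit of strictly feasible points. In particular, $\mu_k$ is bounded away from zero on this orbit.*

*(iii) Some point of the orbit satisfies $x_iy_i\ge c\mu$ for all $i$, with $c$ depending only on $\sigma,\tau$.*

*The problem can be chosen so that one step of the orbit increases $\mu$ by any prescribed factor or more.*

*Proof.* We use $\theta$ to adjust $\Phi$. As coordinates on $\mathcal B$, take $p$, the products $w$ of the cells, and the numbers $R_j^2$. Rescale the range of $R_N^2$ affinely to $[0,1]$. Then $\mathcal B$ is a compact convex set with nonempty interior, independent of $\theta$ and $\pi_N$.

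For $\theta=\epsilon$, compactness gives an integer $k_*$ with $\Phi<k_*-1$ for all starting points in $\mathcal B$ and all $\pi_N\in[0,1]$.

For small $\theta$, the variable $x_N$ is at least $\delta\ell_0/3$ at the entry point. At iterate $k_1$ we have $d_N<0$, and so $x_N\le\sqrt{w_N}\le2\theta^{\gamma/6}$. Since $x_N^+\ge\delta x_N$, it follows that $\Phi\to\infty$ uniformly as $\theta\to0$. Choose a rational $\theta_0\in(0,\epsilon)$ such that $\Phi>k_*$ whenever $\theta=\theta_0$.

Now let $\theta$ vary in $[\theta_0,\epsilon]$, and set $\pi_N=\theta_0/\theta$. All the numbers $\pi_im_i$ are then fixed positive rationals. Let $F(z,\theta)$ be the coordinate vector of iterate $k_*+1$ from $z\in\mathcal B$. Let $\Pi$ and $\Pi'$ be the Euclidean projections onto $\mathcal B$ and $[\theta_0,\epsilon]$. By Brouwer's theorem, the continuous map

$$(z,\theta)\mapsto\Big(\Pi F(z,\theta),\ \ \Pi'\big(\theta+\Phi(z,\theta)-k_*+\tfrac12\big)\Big) \tag{20}$$

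has a fixed point. Its second component cannot be an endpoint of the interval, so $\Phi=k_*-1/2$. By Lemma 4.5, $F(z,\theta)$ lies in the interior of $\mathcal B$. Hence $F(z,\theta)=z$, and the orbit is periodic.

To obtain strict complementarity, note that the solution of the weighted problem is found by forward substitution: $x_i=(d_i)_+$ and $y_i=(-d_i)_+$. Arbitrarily small successive changes to the components of $\bar q$ make every $d_i$ nonzero there.

Let $F'$ be the analogue of $F$ for this perturbed problem, with points again described by their products and $p=\sqrt{w_0}$. Then $F'$ is uniformly close to $F$. The image under $F$ of the compact set $\{\Phi=k_*-1/2\}$ is interior to $\mathcal B$, so the same holds for $F'$. Repeat the argument with $F'$ in place of $F$ in (20), keeping $\Phi$ unchanged. This gives a periodic orbit of the perturbed problem.

Lemmas 2.3 and 3.1 now yield (i) and (ii). Property (iii) holds at the entry point by (15), because $K,\rho,\kappa,\ell_0$ were chosen in terms of $\sigma,\tau$ alone. The last step of the cycle raises $\mu$ from less than $2$ to at least $\Lambda$, and $\Lambda$ may be taken as large as we wish. These last two properties survive the small perturbation. ∎

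Multiplying $q$ by a large number scales the orbit and makes $\mu$ large everywhere on it. The theorem therefore also covers rules for $\sigma_k$ and $\tau_k$ that equal constants in $(0,1)$ whenever $\mu_k$ exceeds a threshold. The centering formula in [14, Section 5] is of this type.

COROLLARY 4.7. *For every $\sigma,\tau\in(0,1)$ and $\bar\alpha\in[\tau,1]$, Algorithm FB has a periodic orbit when applied to the optimality conditions of some strictly convex quadratic program.*

*Proof.* With $M,q$ from Theorem 4.6, take the classical program associated with an LCP [3]:

$$\min\ x^T(Mx+q)\quad\text{subject to}\quad Mx+q\ge0,\ \ x\ge0.$$

Its Hessian $M+M^T$ is positive definite. Its optimality conditions pair $x$ with $(M+M^T)x+q-M^T\lambda$, and pair the multiplier $\lambda$ with $Mx+q$. If $\lambda=x$, both slack vectors equal $y$. Two copies of the solution of (2) then solve the Newton system, which has a unique solution. The gap and step length are unchanged, so the doubled orbit is periodic. ∎

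## 5. Convergence for Small Step Fractions.

The cycle uses small products on many different scales. In dimension $n$, only about $\log n$ scales can contribute, and this leads to a positive result. We return to the original problem (1), so that $m=1$, and put

$$\nu=\sigma\mu,\qquad \beta=\frac1{\log_2(4n)},\qquad \Psi(z)=\frac1n\sum_i(z-w_i)_+ .$$

THEOREM 5.1. *Let $M$ be positive semidefinite, and suppose that*

$$\tau\le\frac{\sqrt\sigma\,(1-\sigma)^2}{48\sqrt{\log_2(4n)}}. \tag{21}$$

*Then, from every strictly feasible starting point, Algorithm FB satisfies*

$$\mu_{k+1}\le\Big(1-\frac{(1-\sigma)\,\tau\sqrt{\sigma\log_2(4n)}}{56\,n}\Big)\mu_k \tag{22}$$

*for all sufficiently large $k$. If $x_i^0y_i^0\ge\sigma\mu_0/4$ for all $i$, then (22) holds for all $k$.*

*Proof.* Define $b$ initially as $\min(\min_iw_i,\ \nu/4)$, and update it by $b^+=\min(b+t/4,\ \nu^+/4)$. We show by induction that

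$$\Psi(z)\le\beta z^2/b\qquad(0<z\le b). \tag{23}$$

This is clear at the starting point.

Assume (23). If $w_i\le b/2$, taking $z=2w_i$ gives $w_i\ge b/(4\beta n)$. Since $4\beta n\ge2$, this bound holds for all $i$.

For $z\le b$, the fraction of indices with $w_i\le z/2$ is at most $2\beta z/b$. So the indices with $z/4<w_i\le z/2$ contribute at most $8\beta/b$ to the mean of $1/w_i$. At most $1/\beta$ of these classes with $z=2^{-j}b$ are nonempty. Hence the mean of $1/w_i$ is at most $10/b$, and

$$G:=\frac1n\sum_i\frac{h_i^2}{4w_i}\le\frac{5t^2}{2b}+\frac{\alpha^2\mu}4\le\frac{3t^2}{\sigma b}. \tag{24}$$

We have $u_iv_i\le h_i^2/(4w_i)$ and $u^Tv\ge0$. So the positive parts and the negative parts of $u_iv_i$ each have mean at most $G$. Summing $h_i\ge-2\tau w_i$ gives

$$\alpha\le2\tau/(1-\sigma)\le(1-\sigma)/24.$$

Let $z\le b+t/4$, so that $z\le0.3\nu$. If $w_i^+<z$, then $w_i\le z/\delta^2\le\nu/2$, and thus $h_i\ge t/2$. We distinguish two cases.

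If $t\ge6\tau^2z$, Lemma 2.1(c) gives $w_i^+\ge w_i+t/4$ for these indices. Hence $\Psi^+(z)\le\Psi(z-t/4)$.

If $t<6\tau^2z$, then (21), (23), and (24) give

$$\Psi^+(z)\le\Psi(z-t/2)+G\le\frac{\beta(z-t/2)^2+3t^2/\sigma}{b}\le\frac{\beta(z-t/4)^2}{b}.$$

Here we used $\tau^2\le\sigma\beta/72$.

In both cases,

$$\Psi^+(z)\le\beta(z-t/4)_+^2/b\le\beta z^2/(b+t/4)\le\beta z^2/b^+ .$$

This proves (23) at the next iterate.

Now put $\phi=\nu/b\ge4$, so that $t/b=\alpha\phi$. By (3) and (24),

$$\mu^+/\mu\le1-\alpha(1-\sigma)+3\alpha^2\phi. \tag{25}$$

Since $\alpha\le1/24$, it follows that

$$\phi^+\le\max\Big\{4,\ \phi\,\frac{1+\alpha\phi/8}{1+\alpha\phi/4}\Big\}. \tag{26}$$

If a variable with index $i$ blocks, then

$$\tau^2w_i\le\sum_j\Big(\frac{y_ju_j^2}{x_j}+\frac{x_jv_j^2}{y_j}\Big)\le\sum_j\frac{h_j^2}{w_j}\le\frac{12nt^2}{\sigma b}.$$

With $w_i\ge b/(4\beta n)$, this gives

$$\alpha\phi\ge\frac{\tau\sqrt{\sigma/\beta}}{7n}. \tag{27}$$

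If no variable blocks, then $\alpha\ge\tau$, and (27) holds again.

By (26) and (27), $\phi$ reaches $4$ after finitely many steps and stays there. From then on, (25) gives $\mu^+/\mu\le1-\alpha(1-\sigma)/2$, and (27) yields (22). Under the additional hypothesis, $\phi=4$ from the start. ∎

With equality in (21) and a starting point as in the last sentence of the theorem, the gap falls by a factor $\varepsilon$ in a number of iterations of order $n\log(1/\varepsilon)$, for fixed $\sigma$. Theorem 4.6 shows that the right side of (21) cannot be replaced by a positive quantity independent of $n$. We have not determined its best possible rate of decay.
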